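\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\Ld}{\operatorname{Ldim}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fp}{\operatorname{fp}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Fake}{\mathsf{Fake}}
\newcommand{\CREST}{\texttt{CREST}}
\newcommand{\Test}{\texttt{Test}}

\title{Nearly Tight Mistake Bounds for Polynomial-Time Online Learning}
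\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept class of Littlestone dimension $d$ can be learned online with $d$ mistakes, but the optimal learner is intractable even when the class is given as an explicit matrix. Manurangsi and Rubinstein asked whether an efficient learner can be approximately optimal. In terms of $d$, the best published guarantee in polynomial time is $2^{\cO(d)}$. We show that, under a hardness hypothesis for detecting a planted subspace, the optimal mistake bound in polynomial time is $2^{\widetilde\Theta(\sqrt d)}$. The upper bound is unconditional: we give a deterministic polynomial-time learner that makes $2^{\cO(\sqrt{d\log d})}$ mistakes. Under the hypothesis, every polynomial-time learner, even a randomized one, makes $2^{\Omega(\sqrt{d/\log d})}$ mistakes. The same construction gives a lower bound of $2^{\Omega(d^{1/4}/\log d)}$ from the non-uniform Exponential Time Hypothesis alone. The results extend to agnostic regret.
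\end{abstract}

\section{Introduction}
In online classification, a learner labels a stream of instances one at a time and is told the correct label after each prediction. When the labels come from a known concept class, the optimal number of mistakes is the Littlestone dimension $d$ of the class, and it is attained by the Standard Optimal Algorithm (SOA) \cite{Lit88}.

Much less is understood about learners that must also be fast. We consider the setting most favorable to them, in which the class is written out as a binary matrix with $S$ entries and each prediction may take time polynomial in $S$. Even here, exactly optimal learning is intractable \cite{FL98} and the dimension is hard to approximate \cite{MR17,Man23}. As Manurangsi and Rubinstein point out, a learner might perform well without being able to certify its own mistake bound. They left open whether an efficient, approximately optimal learner exists \cite[Section~1.1]{MR17}.\footnote{Further related work is discussed in Appendix~\ref{app:related}.} We study the quantitative form of their question:
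\begin{center}
\emph{How many mistakes must a polynomial-time learner make\\ on explicit classes of Littlestone dimension $d$?}
\end{center}
Halving makes at most $\log S$ mistakes, which is unbounded in terms of $d$. Assos et al.\ \cite{AADDF23} gave a polynomial-time learner with $2^{\cO(d)}$ mistakes, and Kozachinskiy and Steifer \cite{KS24} gave a simpler one with $\cO(256^d)$ mistakes. Both use the class only through an oracle returning a consistent concept. With such access, $2^{\Omega(d)}$ mistakes are necessary \cite{KS24,AHR25}, but these lower bounds do not apply to a learner that reads the matrix.

We show that reading the matrix reduces the exponent from $d$ to about $\sqrt d$, and we give conditional lower bounds showing that it cannot be reduced further.

\paragraph{Our Contributions.} Table~\ref{tab:results} compares our bounds with earlier ones.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
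\item \textbf{A subexponential mistake bound (Section~\ref{sec:crest}).} We give a deterministic polynomial-time learner with $2^{\cO(\sqrt{d\log d})}$ mistakes. It need not know $d$, and the degree of the polynomial is an absolute constant.

\item \textbf{A nearly matching lower bound (Section~\ref{sec:lower}).} Under the Planted Subspace Hypothesis, every polynomial-time learner makes $2^{\Omega(\sqrt{d/\log d})}$ mistakes. This determines the logarithm of the optimal mistake bound up to a factor $\cO(\log d)$.

\item \textbf{A lower bound from a worst-case hypothesis (Section~\ref{sec:lower}).} Under the non-uniform Exponential Time Hypothesis (ETH), every polynomial-time learner makes $2^{\Omega(d^{1/4}/\log d)}$ mistakes.

\item \textbf{Agnostic learning (Corollaries~\ref{cor:agn-upper} and~\ref{cor:agn-lower}).} Up to a factor $\sqrt{\log T}$, the same three bounds hold for the coefficient of $\sqrt T$ in the regret.
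\end{enumerate}
The Planted Subspace Hypothesis concerns a known problem, but its quantitative form is formulated here, and we do not know how to derive it from ETH. We leave open whether ETH alone gives the exponent $1/2$, as well as the remaining $\log d$ factor.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Mistakes in polynomial time & Assumption & Reference\\
\midrule
$2^{\cO(d)}$ & none & \cite{AADDF23,KS24}\\
$2^{\cO(\sqrt{d\log d})}$ & none & Theorem~\ref{thm:upper}\\
$2^{\Omega(\sqrt{d/\log d})}$ & planted subspace & Theorem~\ref{thm:planted}\\
$2^{\Omega(d^{1/4}/\log d)}$ & non-uniform ETH & Theorem~\ref{thm:eth}\\
\bottomrule
\end{tabular}
\caption{Mistake bounds for explicit classes of Littlestone dimension at most $d$.}
\label{tab:results}
\end{table}

\section{The Learning Model: Online Learning of an Explicit Class}\label{sec:model}
The learner receives a finite class $\cC\subseteq\{0,1\}^{\cX}$ as a matrix with $S$ entries. Rows are concepts, columns are instances, and repetitions are allowed. In round $t$:
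\begin{enumerate}[itemsep=0pt]
\item The adversary selects $(x_t,y_t)\in\cX\times\{0,1\}$ and shows $x_t$.
\item The learner outputs a possibly random prediction $\hat y_t$.
\item The label $y_t$ is announced, and a mistake is counted if $\hat y_t\ne y_t$.
\end{enumerate}
In the \emph{realizable} setting, some concept agrees with all the labels. In the \emph{agnostic} setting, the labels are arbitrary, and the \emph{regret} over $T$ rounds is the learner's number of mistakes minus that of the best concept. A learner is \emph{polynomial-time} if every round takes time $\cO(S^c)$ for a constant $c$. In the agnostic setting we also allow polynomial dependence on $T$. We write $\Ld$ for the Littlestone dimension (Appendix~\ref{app:prelim}) and $\log$ for the base-two logarithm.

Our lower bounds rest on one of two hypotheses.

\begin{definition}[Planted Subspace Problem]
Fix a prime $q$ and integers $\kappa\ge r$. An instance consists of $s=\lfloor\sqrt q\rfloor$ lists, each containing $q^r$ vectors of $\F_q^{r\kappa}$.
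\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \underline{Null}: all vectors are independent and uniform.
\item \underline{Planted}: draw a null instance and a uniform $\kappa$-dimensional subspace $U$. Independently in each list, replace a uniformly chosen entry by a uniform vector of $U$.
\end{itemize}
\end{definition}

\begin{hypothesis}[Planted Subspace]\label{hyp:planted}
There is $\delta>0$ such that, for all $\kappa\ge r\ge1/\delta$ and all sufficiently large primes $q$, no circuit of size $q^{\delta r\kappa}$ distinguishes the two distributions with advantage greater than $1/q$.
\end{hypothesis}

This is a finite-field version of robust subspace recovery \cite{HM13}, and a relative of learning subspaces with noise \cite{DKL09}. Guessing $\kappa$ planted vectors takes time about $q^{r\kappa}$. The hypothesis asserts that this exponent is optimal up to a constant factor. Two observations make it plausible, although they do not prove it. Any $\kappa/2$ entries of a planted instance are within total variation $\cO(q^{-\kappa/2})$ of uniform. Also, the dimension count behind polynomial lifting \cite{BCPV19} calls for at most about $s^r\le q^{r/2}$ vectors, far fewer than we have.

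\begin{hypothesis}[Non-Uniform ETH]\label{hyp:eth}
There is $\delta>0$ such that, for infinitely many $\lambda$, no circuit of size $2^{\delta\lambda}$ decides the satisfiability of $3$-CNF formulas with at most $\lambda$ clauses.
\end{hypothesis}

By the sparsification lemma \cite{IPZ01}, this follows from the usual formulation in terms of the number of variables.

\section{Background: The Standard Optimal Algorithm and its Cost}\label{sec:background}
For a nonempty class $A$, let $\sigma_A(x)$ be a label $y$ maximizing the dimension of $\{h\in A:h(x)=y\}$. The SOA predicts with $\sigma_A$, where $A$ is the set of concepts consistent so far. Its analysis rests on one inequality: for every $x$,
\begin{equation}\label{eq:soa}
A^x:=\{h\in A:h(x)\ne\sigma_A(x)\}\quad\text{satisfies}\quad \Ld(A^x)<\Ld(A).
\end{equation}
Computing $\sigma_A$ requires searching for shattered trees, which can be done in two ways.

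\paragraph{Bottleneck 1: searching over instances.} Trying every instance at every level finds trees of depth $\ell$ in time about $(2|\cX|)^{\ell}$. In polynomial time, this reaches only constant depth.

\paragraph{Bottleneck 2: searching over concepts.} We can instead guess the $2^\ell$ concepts at the leaves, and then scan $\cX$ once for each internal node. For $m$ concepts there are $m^{2^\ell}$ guesses, which is affordable when $m\le S^{1/2^\ell}$. Reducing to classes this small costs a factor of about $2^\ell$ in mistakes, so taking $\ell=d$ gives an exponential bound again.

\paragraph{Bypassing the bottlenecks.} We pay for the second search once, at an intermediate depth $\ell$. Trees of this depth turn out to suffice for lowering the dimension by $\ell$ at the cost of a factor $d^{\cO(1)}$ in mistakes. The total is $2^\ell d^{\cO(d/\ell)}$, which is smallest for $\ell\approx\sqrt{d\log d}$.

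\section{Cell Refutation by Enumerating Shallow Trees}\label{sec:crest}
Assume for now that an upper bound $d$ on $\Ld(\cC)$ is known, and set
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\big\lceil\sqrt{d\log d}\,\big\rceil,\qquad m=S^{1/2^\ell},\qquad w=\lfloor(d+2)\ln S\rfloor+1,\\
n_0=(3\ell w^\ell)^{4(d+1)},\qquad n_1=\max\big\{n_0,\,S^{1/2^{d+1}}\big\}.
\end{gathered}
\end{equation}
A function is \emph{contradicted} once it disagrees with an observed example. A procedure \emph{refutes} a class if it keeps predicting until it halts, and halts only after every member of the class is contradicted.

\paragraph{Algorithm Overview.}
\CREST{} (Algorithm~\ref{alg:crest}) refutes a class $\cP$ of at most $m$ functions. It covers the uncontradicted functions by \emph{cells}, which are nonempty subsets of $\cP$ of dimension less than $\ell$. For a cell $A$, we can compute $\sigma_A$ exactly. These predictors are grouped into \emph{$\varepsilon$-good clusters}. Such a cluster has a \emph{type} $\tau:\cX\to\{0,1\}$ with which, at each instance, all but at most an $\varepsilon$ fraction of its members agree.

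For $Y\subseteq\cX$, write $A[\tau,Y]=\{h\in A:h|_Y=\tau|_Y\}$. We say that $\tau$ is \emph{$j$-supported} by $A$ if $\Ld(A[\tau,Y])\ge j$ whenever $|Y|\le d+1$. The subroutine $\Test(A,\tau,j)$ either certifies this property, or returns a set $Y$ of at most $w$ instances with $\Ld(A[\tau,Y])<j$. Both outcomes are useful. The $\ell$-supported types form a class of dimension at most $\Ld(\cP)-\ell$, which is refuted recursively. Each of the other types yields one new cell that absorbs parts of many old ones.

\begin{algorithm}[ht]
\caption{Cell Refutation by Enumerating Shallow Trees, $\CREST(\cP)$}\label{alg:crest}
\textbf{Subroutines:} Clustering (Lemma~\ref{lem:cluster}), \Test{} (Lemma~\ref{lem:test}), direct refutation (Lemma~\ref{lem:small}).\\
\textbf{Initialize:} The active cells are $\cA=\{\{h\}:h\in\cP\}$. Empty sets are discarded throughout.

\medskip
\textbf{While} $\cA\neq\emptyset$, run a \emph{phase}: fix $n=|\cA|$ and $\varepsilon=n^{-1/(2d+2)}$, set $\cA'=\emptyset$, perform the following \emph{sweep} $\ell$ times, and then set $\cA=\cA'$.
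\begin{enumerate}[itemsep=1pt]
\item For each $A\in\cA$, run $\Test(A,\sigma_A,0)$. If it returns a set, call that set $Y_A$. Otherwise call $A$ \emph{open}.
\item \textbf{If} $n\le n_1$: refute $\{\sigma_A:A\text{ open}\}$ directly. For each open $A$, let $Y_A$ consist of one instance at which $\sigma_A$ was contradicted.
\item \textbf{Else:}
\begin{enumerate}[itemsep=1pt]
\item Group the predictors of the open cells, with multiplicity, into $\varepsilon$-good clusters.
\item For each type $\tau$, run $\Test(\cP,\tau,\ell)$. If it returns a set $Y_\tau$, add $\cP[\tau,Y_\tau]$ to $\cA'$.
\item Run \CREST{} on the remaining types. For each of them, let $Y_\tau$ consist of one instance at which $\tau$ was contradicted.
\item If $\sigma_A$ lies in a cluster of type $\tau$ and agrees with $\tau$ on $Y_\tau$, set $Y_A=Y_\tau$. Move every other open cell from $\cA$ to $\cA'$.
\end{enumerate}
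\item Replace each $A\in\cA$ by the sets $A^x$, $x\in Y_A$.
\end{enumerate}
\end{algorithm}

The learner for $\cC$ repeatedly groups the concepts that are still consistent into $m^{-1/(d+1)}$-good clusters and runs \CREST{} on their types.

\begin{theorem}[Subexponential Mistakes in Polynomial Time]\label{thm:upper}
There is a deterministic polynomial-time learner that, for every $d\ge2$ and every explicit class of Littlestone dimension at most $d$, makes $2^{\cO(\sqrt{d\log d})}$ mistakes on every realizable sequence. The learner is not given $d$.
\end{theorem}

\paragraph{A Consequence for Regret.} Since the learner is deterministic, it can serve as the base learner in the agnostic-to-realizable reduction of \cite{AHR26}.

\begin{corollary}[Regret in Polynomial Time]\label{cor:agn-upper}
There is a polynomial-time agnostic learner with expected regret $2^{\cO(\sqrt{d\log d})}\sqrt{T\log T}$.
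\end{corollary}

Complete proofs are given in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
\underline{Each sweep lowers the cells:} By \eqref{eq:soa}, a sweep decreases the dimension of every active cell. After $\ell$ sweeps, only $\cA'$ remains.

\underline{Each phase shrinks the cover:} The family $\cA'$ receives at most one new cell per cluster, together with a small fraction of exceptional cells. Thus $n$ drops to $n^{1-\Omega(1/d)}$, and $\cO(d^2)$ phases suffice.

\underline{The recursion is shallow:} Each call makes $d^{\cO(1)}$ recursive calls, and the recursion depth is at most $d/\ell$. The outer loop contributes a factor $\cO(d2^\ell)$.
\end{proof}

\section{Lower Bounds for Polynomial-Time Learners}\label{sec:lower}
We now show that the square root in Theorem~\ref{thm:upper} is, conditionally, the right exponent.

\begin{theorem}[Nearly Matching Lower Bound]\label{thm:planted}
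Assume Hypothesis~\ref{hyp:planted}. For every randomized polynomial-time learner and every sufficiently large $d$, there are a class of Littlestone dimension at most $d$ and a realizable sequence on which the learner makes $2^{\Omega(\sqrt{d/\log d})}$ mistakes in expectation.
\end{theorem}

\begin{theorem}[Lower Bound from Non-Uniform ETH]\label{thm:eth}
Under Hypothesis~\ref{hyp:eth}, the same statement holds with $2^{\Omega(d^{1/4}/\log d)}$ mistakes.
\end{theorem}

The constants in the exponents are absolute, and the sequence is fixed before the interaction begins. The learner is not required to estimate the dimension, in contrast with \cite{MR17,Man23}. It also has unrestricted access to the class, in contrast with \cite{KS24,AHR25}.

\begin{corollary}[Regret Lower Bounds]\label{cor:agn-lower}
For every polynomial-time agnostic learner, every sufficiently large $d$, and every $T\ge2^{\sqrt d}$, the worst-case expected regret over classes of dimension at most $d$ is $2^{\Omega(\sqrt{d/\log d})}\sqrt T$ under Hypothesis~\ref{hyp:planted}, and $2^{\Omega(d^{1/4}/\log d)}\sqrt T$ under Hypothesis~\ref{hyp:eth}.
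\end{corollary}

Complete proofs are given in Appendix~\ref{app:lower}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:planted}]
\underline{Doubling the mistakes:} Take a hard class and attach a second hard class to each of its concepts. This doubles the number of mistakes, but it also doubles the dimension. We therefore attach a working copy only to the target concept. Every other concept receives a decoy that has small dimension but is computationally indistinguishable from a working copy. The mistakes still double, while the dimension grows additively.

\underline{Building the decoys:} Replace each concept of the copy by a list of vectors, and each instance by a list of random linear functionals. Erase every entry at which the functional does not vanish on the vector. For a null instance, the resulting matrix has no large all-ones submatrix, so its dimension is small. For a planted instance, the copy survives on the planted vectors and the functionals that vanish on $U$.

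\underline{Counting:} A functional vanishes on $U$ with probability $q^{-\kappa}$, so each level multiplies the number of instances by about $q^\kappa$. Detecting $U$ costs $q^{\delta r\kappa}$. Taking $r\approx k\log k$ therefore lets us nest $k$ levels. Each adds $\cO(k\log k)$ to the dimension, and we obtain $\Omega(2^k)$ mistakes at dimension $\cO(k^2\log k)$.
\end{proof}

\appendix

\section{Additional Related Work}\label{app:related}
\paragraph{Computational Barriers to Online Learning.} For succinctly represented classes, efficient online learning can be impossible under cryptographic assumptions \cite{Blu94}, and tradeoffs between time and mistakes follow from NP-hardness \cite{BKST25}. For infinite classes, optimal learners can be uncomputable \cite{HB23}. In those settings the learner cannot afford to read the whole class.

\paragraph{Techniques.} Good clusters come from the stable regularity lemma of Malliaris and Shelah \cite{MS14}. Supported functions are close to the irreducible classes of Ghazi et al.\ \cite{GGKM21}, whose bound on the dimension of SOA predictors uses the argument of Lemma~\ref{lem:lift} with $j=0$. Manurangsi \cite{Man23} bounded the Littlestone dimension of biclique-free matrices, and placed a complex class on a hidden biclique by erasing entries. We use both ideas. The construction for Theorem~\ref{thm:eth} combines packed secret sharing \cite{FY92}, interpolation of constraints as in \cite{GLRSW25}, and consistency checks by fingerprinting as in \cite{KLM19}. Lemma~\ref{lem:hardcore} is the standard minimax argument from \cite{Imp95}.

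\section{Additional Preliminaries}\label{app:prelim}
\begin{definition}[Littlestone Dimension \cite{Lit88}]
Consider a complete binary tree with an instance at each internal node, whose two outgoing edges are labeled $0$ and $1$. A class \emph{shatters} the tree if every root-to-leaf path agrees with some member. The dimension $\Ld(A)$ is the largest depth of a tree shattered by $A$, and $\Ld(\emptyset)=-1$.
\end{definition}
For nonempty $A$, this is the optimal deterministic mistake bound, and Halving makes at most $\log|A|$ mistakes \cite{Lit88}. Three consequences will be used.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item If the columns are split into two sets, the dimension is at most the sum of the two dimensions. Run a separate learner on each set.
\item If the rows are split into two sets, the dimension is at most the sum plus one. Run a learner for the first set until it exceeds its bound, then switch.
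\item If any $a$ distinct columns are simultaneously $1$ on at most $b$ rows, where $b\ge1$, the dimension is at most $a+\log b$ (cf.\ \cite[Lemma~21]{Man23}). Predict $0$ on columns not yet seen to be positive, and switch to Halving after $a$ mistakes.
\end{enumerate}

\section{Proofs for Section~\ref{sec:crest}}\label{app:upper}
We first establish the subroutines, then analyze \CREST, and finally treat the outer loop. We use the parameters in \eqref{eq:params}, with $d$ at least a large absolute constant $d_0$. We assume $\log S\ge4^\ell$, since otherwise Halving proves the theorem. In particular, $\ell\le\log\log S$ and $w^\ell=S^{\cO(1)}$.

A \emph{$j$-witness} in $A$ is an ordered tuple of $2^j$ members realizing the paths of some tree of depth $j$. To recognize a witness, search for each internal node for an instance on which the members in the left subtree are all $0$ and those in the right subtree are all $1$. Since $m^{2^\ell}=S$, we can list all $j$-witnesses in polynomial time when $|A|\le m$ and $j\le\ell$. In particular, $\sigma_A$ is computable in polynomial time for every cell $A$.

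\begin{lemma}[Good Clusters, after \cite{MS14}]\label{lem:cluster}
Let $0<\varepsilon\le1/2$. Given a multiset of $N$ functions of dimension at most $d$, one can in polynomial time group all but at most $\varepsilon N$ of them into at most $\varepsilon^{-(d+1)}$ disjoint $\varepsilon$-good clusters.
\end{lemma}
\begin{proof}
If a multiset is not $\varepsilon$-good with its majority vote as type, some instance splits it into two parts, each containing more than an $\varepsilon$ fraction. Split recursively. Some part at depth at most $d$ is good, since otherwise a tree of depth $d+1$ is shattered. This part contains at least an $\varepsilon^d$ fraction, and it is found efficiently because the parts at each depth are disjoint. Remove it and repeat while more than $\varepsilon N$ functions remain. Each cluster has at least $\varepsilon^{d+1}N$ members.
\end{proof}

\begin{lemma}[Supported Functions Have Smaller Dimension]\label{lem:lift}
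Let $\Ld(\cP)\le d$ and $j\ge0$. If every member of a nonempty class $\cT$ is $j$-supported by $\cP$, then $\Ld(\cT)\le\Ld(\cP)-j$.
\end{lemma}
\begin{proof}
Take a tree of depth $t=\min\{\Ld(\cT),d+1\}$ shattered by $\cT$. For each path, the members of $\cP$ agreeing with it shatter a tree of depth $j$. Attaching these trees gives $t+j\le\Ld(\cP)\le d$. Hence $t=\Ld(\cT)$, and the claim follows.
\end{proof}

\begin{lemma}[The Support Test]\label{lem:test}
For $|A|\le m$ and $0\le j\le\ell$, the subroutine $\Test(A,\tau,j)$ can be implemented in polynomial time.
\end{lemma}
\begin{proof}
List the at most $S$ $j$-witnesses in $A$. Say that $x$ \emph{spoils} a witness if some member of it disagrees with $\tau(x)$. While the list is nonempty and some $x$ spoils at least a $1/(d+2)$ fraction of it, add $x$ to $Y$ and delete the witnesses it spoils. There are at most $w$ steps, because $S(1-1/(d+2))^w<1$.

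If the list becomes empty, then $A[\tau,Y]$ contains no $j$-witness, and we return $Y$. Otherwise, any $d+1$ instances leave some listed witness unspoiled, so $\tau$ is $j$-supported.
\end{proof}

\begin{lemma}[Direct Refutation]\label{lem:small}
A class of dimension at most $d$ with at most $n_1^2$ members can be refuted with $\cO(d^3)$ mistakes, in time polynomial in $S$ and the size of the class.
\end{lemma}
\begin{proof}
Suppose $n_1=S^{1/2^{d+1}}$. Since $n_1\ge2$, we have $2^d\le\log S$. There are at most $S$ tuples of $2^d$ members, so we can compute dimensions of subclasses and run the SOA. It makes at most $d+1$ mistakes before all members are contradicted.

Otherwise $n_1=n_0$, and
\[
\log S<2^{d+1}\log n_0=2^{d+1}\cdot\cO\big(d\ell(\log d+\log\log S)\big).
\]
This gives $\log\log S=\cO(d)$, and hence $\log n_0=\cO(d^3)$. We then run Halving.
\end{proof}

\begin{lemma}[Analysis of \CREST]\label{lem:crest}
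If $|\cP|\le m$ and $\Ld(\cP)\le d$, then $\CREST(\cP)$ refutes $\cP$ with $d^{\cO(d/\ell)}$ mistakes, in polynomial time per round.
\end{lemma}
\begin{proof}
We use induction on $\Ld(\cP)$. The predictors of open cells are $0$-supported by $\cP$, so they have dimension at most $d$ by Lemma~\ref{lem:lift}. Each sweep multiplies the number of active cells by at most $w$, so sweep $i$ starts with at most $nw^{i-1}$ of them. If $n\le n_1$, this is at most $n_1^2$, and Lemma~\ref{lem:small} applies in Step~2. If $n>n_1$, then $\varepsilon<1/2$, and Lemma~\ref{lem:cluster} gives at most $\varepsilon^{-(d+1)}=\sqrt n$ types. We show below that $n$ never increases, so there are at most $m$ types. By Lemma~\ref{lem:lift}, the class in the recursive call is empty or has dimension at most $\Ld(\cP)-\ell$.

\emph{Correctness.} We claim that $\cA\cup\cA'$ always covers the uncontradicted members of $\cP$. Step~4 drops from $A$ only the functions in $A[\sigma_A,Y_A]$. If $Y_A$ came from Step~1, there are none. If it came from Step~2 or Step~3(c), they are contradicted. If it came from Step~3(b), they lie in $\cP[\tau,Y_\tau]\in\cA'$, which has dimension less than $\ell$. This proves the claim.

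By \eqref{eq:soa}, each sweep lowers the dimension of every active cell. Thus $\cA$ is empty after $\ell$ sweeps, and replacing it by $\cA'$ preserves the cover. When the procedure halts the cover is empty, so all of $\cP$ is contradicted.

\emph{Number of phases.} A phase with $n\le n_1$ leaves $\cA'$ empty and is the last. Suppose $n>n_1$. In one sweep, at most an $\varepsilon$ fraction of the open cells are unclustered, and at most a $w\varepsilon$ fraction disagree with their type on $Y_\tau$. Step~3(b) adds at most $\sqrt n\le\varepsilon n$ cells. Since $n\ge n_0$, at the end of the phase
\[
|\cA'|\le\ell\big(2w^\ell\varepsilon n+\varepsilon n\big)\le3\ell w^\ell\, n^{1-1/(2d+2)}\le n^{1-1/(4d+4)}.
\]
Initially $\log n\le\log S$, while $\log n_1\ge2^{-(d+1)}\log S$. Hence there are $\cO(d^2)$ phases.

\emph{Mistakes and time.} Let $M(j)$ be the largest number of mistakes on classes of dimension at most $j$, with $M(j)=0$ for $j<0$. Since $\ell\le d$,
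\[
M(j)\le\cO(d^2\ell)\,M(j-\ell)+\cO(d^3\ell)\le\cO(d^4)\big(M(j-\ell)+1\big).
\]
Therefore $M(d)=d^{\cO(d/\ell)}$. The total number of sweeps, over all recursive calls, is likewise $d^{\cO(d/\ell)}=2^{\cO(\ell)}=(\log S)^{\cO(1)}$. Each sweep processes at most $mw^\ell=S^{\cO(1)}$ cells in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $V$ be the set of concepts consistent so far, and let $\varepsilon=m^{-1/(d+1)}$. Then $\log(1/\varepsilon)\ge2^\ell/(d+1)$, so $\varepsilon\le\min\{1/4,1/(d+2)\}$ for $d\ge d_0$. Lemma~\ref{lem:cluster} groups $V$ into at most $m$ clusters. Since $(d+1)\varepsilon<1$, their types are $0$-supported by $V$ and so have dimension at most $d$. Run \CREST{} on the types.

If it halts, every type has been contradicted, so at most an $\varepsilon$ fraction of each cluster survives. Together with the unclustered concepts, at most $2\varepsilon|V|\le\sqrt\varepsilon\,|V|$ concepts remain, and we repeat. The target always survives, so at most $2(d+1)2^\ell$ calls halt. The total number of mistakes is
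\[
\cO(d2^\ell)\cdot d^{\cO(d/\ell)}=2^{\cO(\sqrt{d\log d})}.
\]

When $d$ is unknown, try $d_0,d_0+1,\dots$ in turn. Abandon a guess if a subroutine fails or if its time or mistake bound is exceeded. Switch to Halving once $4^\ell>\log S$. A correct guess is never abandoned, and summing over the guesses preserves the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agn-upper}]
The reduction of \cite[Theorem~4.1]{AHR26} takes any deterministic learner with mistake bound $M$ and achieves expected regret $\cO(\sqrt{TM\log T})$. It stores at most one copy of the base learner for each realizable labeling of the instances seen so far. Per copy and per round, it makes two consistency queries and performs a weight update. There are at most $|\cC|$ such labelings, and a consistency query is answered by scanning the matrix. Apply this reduction to Theorem~\ref{thm:upper}.
\end{proof}

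\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
Both theorems use one recursive construction, with different masks. Throughout, $k$ is a fixed integer that is large in terms of $\delta$ and the learner's exponent $c$. The size of the class tends to infinity after $k$ is fixed.

\subsection{The Recursive Construction}
Let $H$ be a matrix with rows $\cR$ and columns $\cX$, and let $A$ and $B$ be finite label sets. A \emph{mask} is a binary matrix $G$ with rows $\cR\times A$ and columns $\cX\times B$. Define
\[
(H\circ G)\big((h,\alpha),(x,\beta)\big)=H(h,x)\cdot G\big((h,\alpha),(x,\beta)\big).
\]
An \emph{opening} of $G$ is a pair of maps $\alpha:\cR\to A$ and $\beta:\cX\to B$ such that $G((h,\alpha(h)),(x,\beta(x)))=1$ for all $h$ and $x$.

Start with $\cR_0=\{0,1\}$ and a one-point set $\cX_0$. Given label sets $A_j$ and $B_j$ for $0\le j<k$, put
\[
\cR_{j+1}=\cR_j\times\cR_j\times A_j,\qquad \cX_{j+1}=\cX_j\sqcup(\cR_j\times\cX_j\times B_j).
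\]
We call the two parts of $\cX_{j+1}$ the \emph{left} and \emph{right} columns. At each level we will supply two distributions over masks for $\cR_j$ and $\cX_j$, denoted $\Real_j$ and $\Fake_j$. A real mask comes with an opening.

We recursively sample a class $H_j$, a target row, and a sequence of $2^j$ columns. The class $H_0$ consists of the two functions on $\cX_0$, its target is uniform, and its sequence is the single point. For level $j+1$, take two independent level-$j$ samples $H^L$ and $H^R$, with targets $g^\star$ and $h^\star$. Draw $G_{g^\star}$ from $\Real_j$, with opening $(\alpha,\beta)$. For every other $g\in\cR_j$, draw $G_g$ independently from $\Fake_j$. Set
\begin{align*}
H_{j+1}\big((g,h,a),x\big)&=H^L(g,x),\\
H_{j+1}\big((g,h,a),(g',x,b)\big)&=\mathbb{I}[g=g']\cdot(H^R\circ G_g)\big((h,a),(x,b)\big).
\end{align*}
The target is $(g^\star,h^\star,\alpha(h^\star))$. The sequence is that of $H^L$, followed by $(g^\star,x,\beta(x))$ for each $x$ in the sequence of $H^R$. Its labels under the target are the concatenation of the two label sequences. Hence the $K=2^k$ labels $y_1,\dots,y_K$ at level $k$ are independent fair bits.

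We say that the masks have \emph{cost} $\Delta$ if, for every $j<k$ and every possible $H_j$,
\begin{align*}
\Ld(H_j\circ G)&\le\Delta&&\text{for all $G$ in the support of }\Fake_j,\\
\Ld(H_j\circ G)&\le\Ld(H_j)+\Delta&&\text{for all $G$ in the support of }\Real_j.
\end{align*}

\begin{lemma}[The Dimension Grows Additively]\label{lem:additive}
If the masks have cost $\Delta$, then $\Ld(H_k)\le1+k(\Delta+2)$ always.
\end{lemma}
\begin{proof}
Let $D$ bound the dimension at level $j$. We describe a learner for $H_{j+1}$ that knows $g^\star$. Initially it predicts $H^L(g^\star,x)$ on left columns and $0$ on right columns.

If its first mistake is on a column $(g^\star,x,b)$, the unknown row has first coordinate $g^\star$. It remains to learn $H^R\circ G_{g^\star}$, which takes at most $D+\Delta$ mistakes.

Any other first mistake shows that the first coordinate is not $g^\star$. The learner then uses an optimal learner for $H^L$ on left columns, and keeps predicting $0$ on right columns. A mistake on a right column reveals the first coordinate $g\ne g^\star$, and $H^R\circ G_g$ takes at most $\Delta$ more mistakes. In both cases the total is at most $D+\Delta+2$.
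\end{proof}

Define the \emph{ideal} experiment in the same way, but with every mask drawn from $\Real_j$. There the masks and openings are independent of the labels. By induction, the $t$-th column $x_t$ of the sequence is a function of the masks, the openings and $y_1,\dots,y_{t-1}$. Consequently,
\begin{equation}\label{eq:ideal}
\text{in the ideal experiment, $y_t$ is uniform given $H_k$, $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$.}
\end{equation}

\begin{lemma}[Hybrid Argument]\label{lem:hybrid}
Suppose that no circuit of size $Z$, given only the mask, distinguishes $\Real_j$ from $\Fake_j$ with advantage greater than $\eta_j$. Then no circuit of size $Z$, given $H_k$ and the labeled sequence, distinguishes the actual experiment from the ideal one with advantage greater than
\[
\eta=2^k\sum_{j<k}|\cR_j|\,\eta_j .
\]
\end{lemma}
\begin{proof}
At each node of the recursion, call $G_{g^\star}$ the \emph{used} mask. The index $g^\star$ is determined by the labels and the used masks, with their openings, in the left subtree. Condition on the labels and on all used masks and openings. These have the same joint distribution in both experiments, and they determine the sequence. The remaining masks are then independent, and are fake in one experiment and real in the other. At most $2^k|\cR_j|$ of them are at level $j$.

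Exchange them one at a time, fixing the others by averaging. Once all masks but one are fixed, each entry of $H_k$ is a constant or an entry of that mask. An exchange at level $j$ therefore changes the acceptance probability by at most $\eta_j$.
\end{proof}

Let $S=|\cR_k||\cX_k|$. After fixing the learner's coins, a circuit of size $S^{\cO(c)}$ decides whether it errs in round $t$. So if Lemma~\ref{lem:hybrid} applies to circuits of this size and $\eta\to0$, then \eqref{eq:ideal} shows that the learner makes at least $K/3$ mistakes in expectation in the actual experiment. By averaging, this also holds for some fixed class and sequence. It remains to construct the masks.

\subsection{Proof of Theorem~\ref{thm:planted}}
\paragraph{Parameters.} Let $r=2\lceil k\log k\rceil$ and $\Gamma=3r$, so that $r\ge\max\{16k,1/\delta\}$. Let $u$ be an integer tending to infinity. For $0\le j\le k$, choose a prime $q_j\in[u^{\Gamma^j},2u^{\Gamma^j}]$ and set $\kappa_j=\Gamma^{k-j}$. With $\Lambda=u^{\Gamma^k}$, we have $\Lambda\le q_j^{\kappa_j}\le2^{\kappa_j}\Lambda$. For $j<k$, take
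\[
|A_j|=q_j^{\,r},\qquad |B_j|=q_j^{\,\kappa_j+1}.
\]
For large $u$, induction gives $|\cR_j|\le\sqrt{q_j}$, since $|\cR_{j+1}|\le q_j^{r+1}\le\sqrt{q_{j+1}}$. Also $1+|\cR_j||B_j|\le q_j^{\kappa_j+2}\le\Lambda^2$, so $|\cX_j|\le\Lambda^{2j}$. Therefore
\begin{equation}\label{eq:sizes}
S\le\Lambda^{2k+1},\qquad |\cX_j||B_j|\le\Lambda^{2k}\le q_j^{\,r\kappa_j/8}\quad(j<k).
\end{equation}

\paragraph{Masks.} Fix $j<k$ and drop it from the notation. Take an instance of the planted subspace problem with parameters $(q,r,\kappa)$. Use its first $|\cR|$ lists to assign a vector $v_{h,a}$ to each row $(h,a)$. Assign to each column $(x,b)$ an independent uniform linear functional $f_{x,b}$ on $\F_q^{r\kappa}$, and let
\[
G\big((h,a),(x,b)\big)=\mathbb{I}[f_{x,b}(v_{h,a})=0].
\]
Call a row \emph{planted} if its vector was drawn from $U$, and \emph{ordinary} otherwise. In the null case all rows are ordinary. There are at most $q^{r+1}$ rows. Put $R=r\kappa/2$, and consider four events.
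\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{The vectors of any $2R$ ordinary rows have rank at least $R$.} Otherwise, $R$ of them lie in the span of $R$ others. This has probability at most $q^{2R(r+1)}q^{-R^2}$.
\item \emph{No $4r$ columns all vanish on $R$ linearly independent row vectors.} By \eqref{eq:sizes}, there are at most $q^{rR}$ choices of columns. The failure probability is at most $q^{(r+1)R}q^{rR}q^{-4rR}$.
\item \emph{In the planted case, every proper subspace of $U$ contains the vectors of fewer than $4\kappa$ planted rows.} A union bound over hyperplanes of $U$ bounds the failure probability by $q^\kappa(\sqrt q)^{4\kappa}q^{-4\kappa}=q^{-\kappa}$.
\item \emph{In the planted case, for every $x$, some $f_{x,b}$ vanishes on $U$.} The failure probability is at most $|\cX|(1-q^{-\kappa})^{|B|}\le|\cX|e^{-q}$.
\end{enumerate}
Since $\kappa\ge3r$, these probabilities sum to at most $1/q$ for large $u$. Let $\Fake$ be the null distribution of $G$ conditioned on (E1) and (E2). Let $\Real$ be the planted distribution conditioned on all four events. The planted rows and the columns from (E4) form an opening.

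\paragraph{Cost.} By (E1) and (E2), any $4r$ columns of $G$, and hence of $H\circ G$, are simultaneously $1$ on fewer than $2R$ ordinary rows. By (F3), the ordinary rows have dimension at most $4r+\log(2R)$. This handles fake masks.

For a real mask, consider the planted rows. On columns whose functionals vanish on $U$, their entries are those of $H$, giving dimension at most $\Ld(H)$. By (E3), every other column is $1$ on fewer than $4\kappa$ planted rows, so these columns have dimension at most $1+\log(4\kappa)$. Combining the parts by (F1) and (F2), the masks have cost
\[
\Delta=\cO(r+\log\Gamma^k)=\cO(k\log k).
\]

\paragraph{Conclusion.} Once the functionals are fixed, the mask is computed from the vectors by a circuit of size $S^{\cO(1)}$. For large $k$, \eqref{eq:sizes} gives $S^{\cO(c)}\le\Lambda^{\delta r}\le q_j^{\delta r\kappa_j}$. Accounting for the conditioning, Hypothesis~\ref{hyp:planted} allows $\eta_j=3/q_j$ in Lemma~\ref{lem:hybrid}. Then $\eta\le3\cdot2^k\sum_j q_j^{-1/2}\to0$.

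The learner thus makes at least $2^k/3$ mistakes in expectation on a class whose dimension, by Lemma~\ref{lem:additive}, is $\cO(k^2\log k)$. Taking $k=\Theta(\sqrt{d/\log d})$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:eth}}
Let $\lambda$ tend to infinity along the values in Hypothesis~\ref{hyp:eth}. All formulas below have at most $\lambda$ clauses, and are encoded with $\cO(\lambda\log\lambda)$ bits.

\begin{lemma}[Hard Distributions]\label{lem:hardcore}
For all large such $\lambda$, there are distributions $\mu_1$ on satisfiable formulas and $\mu_0$ on unsatisfiable formulas that no circuit of size $2^{\delta\lambda/4}$ distinguishes with advantage greater than $\gamma=2^{-\delta\lambda/4}$.
\end{lemma}
\begin{proof}
Otherwise, the minimax theorem gives a distribution over such circuits and their negations with the following property. Its acceptance probability on each satisfiable formula exceeds that on each unsatisfiable formula by at least $\gamma$. By Hoeffding's inequality and a union bound, a threshold of $\cO(\lambda\log\lambda/\gamma^2)$ sampled circuits decides satisfiability. Its size is $2^{3\delta\lambda/4}\lambda^{\cO(1)}$, a contradiction.
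\end{proof}

\paragraph{Encoding a formula.} Let $r=4\lceil k\log^2k\rceil$ and $J=rk/4$, and let $\F=\F_p$ for a prime $p\in[J,2J]$. Divide the clauses of a formula $\varphi$ into groups $0,\dots,J-1$, each of size at most $\lceil\lambda/J\rceil$. Give every occurrence of a variable its own unknown in $\F$, so that group $i$ has unknowns $z_i\in\F^L$ with $L=3\lceil\lambda/J\rceil$.

For each clause, require that the product over its literals of (unknown minus satisfying value) is zero. For consecutive occurrences of each variable, require that the two unknowns have difference zero. These at most $4\lambda$ equations are solvable if and only if $\varphi$ is satisfiable. They have the form
\begin{equation}\label{eq:system}
\sum_{i=0}^{J-1}Q_i(z_i)=0,
\end{equation}
where each $Q_i:\F^L\to\F^{4\lambda}$ is a polynomial map of degree at most three. Interpolate the coefficients to obtain $Q(Y,z)$, of degree less than $J$ in $Y$, with $Q(i,\cdot)=Q_i$.

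Call a pair $(W,V)$ of polynomials in $Y$, with coefficients in $\F$-vector spaces, \emph{admissible} if
\[
\deg W<J,\qquad\deg V<4J,\qquad\sum_{i=0}^{J-1}V(i)=0 .
\]
If $\deg W<J$, then $\deg Q(Y,W)<4J$. By \eqref{eq:system}, $\varphi$ is therefore satisfiable if and only if $(W,Q(Y,W))$ is admissible for some $W\in\F[Y]^L$.

\paragraph{Fingerprints.} Let $\Gamma=6J$, $\rho=4\Gamma^{k+1}$ and $e_j=\Gamma^j\lceil\lambda/\Gamma^{k+1}\rceil$. Let $E_j$ be the extension of $\F$ of degree $e_j$. We check below that $|\cR_j|\le|E_j|$, so we may assign distinct points of $E_j$ to the rows $h\in\cR_j$. Since $\rho e_j\ge4\lambda$, a vector over $\F$ of length at most $4\lambda$ can be read as the $\rho$ coefficients of a polynomial over $E_j$. Let $\fp_h$ be the value of that polynomial at the point of $h$. This map is $\F$-linear, and
\begin{equation}\label{eq:roots}
\text{a nonzero vector has }\fp_h=0\text{ for fewer than $\rho$ rows }h.
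\end{equation}
We apply $\fp_h$ to polynomials in $Y$ coefficient by coefficient.

\paragraph{Masks.} Give each $x\in\cX_j$ a \emph{position} $t(x)\in\{1,\dots,2^j\}$. In $\cX_{j+1}$, left columns keep their positions, and $(g,x,b)$ has position $2^j+t(x)$. Choose distinct monic irreducible polynomials $\pi_1,\dots,\pi_K\in\F[Y]$ of degree $k$. There are at least $p^k/(2k)\ge K$ of them.

Let $A_j$ be the set of admissible pairs in $E_j[Y]^2$. Let $B_j$ be the set of $b\in\F[Y]^L$ of degree less than $k$. Define
\[
G_\varphi\big((h,a),(x,b)\big)=\mathbb{I}\Big[a\equiv\fp_h\big(b,\,Q(Y,b)\big)\pmod{\pi_{t(x)}}\Big].
\]
If $(W,Q(Y,W))$ is admissible, then $\alpha(h)=\fp_h(W,Q(Y,W))$ and $\beta(x)=W\bmod\pi_{t(x)}$ form an opening. Let $\Real_j$ and $\Fake_j$ be the distributions of $G_\varphi$ for $\varphi\sim\mu_1$ and $\varphi\sim\mu_0$, respectively.

\paragraph{Size.} We have $|A_j|\le|E_j|^{5J}$, so by induction $|\cR_{j+1}|\le|E_j|^{5J+2}\le|E_{j+1}|$. For large $\lambda$, both $\log|\cR_j|$ and $\log|B_j|=kL\log p$ are $\cO(\lambda\log p/r)$. Hence
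\[
\log S=\cO(k\lambda\log p/r)=\cO(\lambda/\log k).
\]
A mask is computed from $\varphi$ by a circuit of size $S^{\cO(1)}$. For large $k$, Lemma~\ref{lem:hardcore} therefore allows $Z=S^{\cO(c)}$ and $\eta_j=2^{-\delta\lambda/4}$ in Lemma~\ref{lem:hybrid}, and $\eta\to0$.

\paragraph{One position has small dimension.} Let $\theta(H)$ be the largest dimension of $H$ restricted to the columns at a single position. In $H\circ G_\varphi$, the column $(x,b)$ has position $t(x)$. We claim that, for every $\varphi$,
\begin{equation}\label{eq:position}
\theta(H\circ G_\varphi)\le\theta(H)+2+\log\rho .
\end{equation}
Fix a position $t$, and predict $0$ until a column $(x_0,b_0)$ is positive. This reveals that $a\equiv\fp_h(b_0,Q(Y,b_0))$ modulo $\pi_t$, so all labels at this position now depend only on $h$. A column $(x,b_0)$ has label $H(h,x)$. A column $(x,b)$ with $b\neq b_0$ is positive only if $\fp_h(b-b_0)=0$, which by \eqref{eq:roots} holds for fewer than $\rho$ values of $h$. Facts (F1) and (F3) give \eqref{eq:position}.

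At a right position of $H_{j+1}$, one further mistake identifies the first coordinate of the row. By induction, $\theta(H_j)\le1+j(3+\log\rho)$. Since $\log\rho=\cO(k\log k)$, every $H_j\circ G_\varphi$ has $\theta\le\theta^\star$ for some $\theta^\star=\cO(k^2\log k)$.

\paragraph{Cost.} We learn $H_j\circ G_\varphi$ as follows. At each position, predict $0$ until a positive example \emph{activates} that position. From then on, use an optimal learner for that position. By the time $r$ positions are active, at most $r(1+\theta^\star)$ mistakes have been made.

Suppose this happens. Since $rk=4J$, the Chinese remainder theorem gives a unique pair $(W,V)$, of degree less than $4J$, that is congruent to $(b,Q(Y,b))$ modulo $\pi_{t(x)}$ for each of the $r$ activating columns $(x,b)$. By uniqueness over $E_j$, every consistent row has $a=\fp_h(W,V)$. In particular, a consistent row is determined by $h$.

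\emph{Real masks.} If $(b,Q(Y,b))\equiv(W,V)$ modulo $\pi_{t(x)}$, the column $(x,b)$ has label $H_j(h,x)$. By \eqref{eq:roots}, any other column is positive on fewer than $\rho$ consistent rows. By (F1) and (F3), at most $\Ld(H_j)+1+\log\rho$ further mistakes are needed.

\emph{Fake masks.} Here $(W,V)$ is not admissible. If it were, then $V$ and $Q(Y,W)$ would both have degree less than $4J$ and agree modulo $r$ distinct $\pi_t$. They would thus be equal, and $\varphi$ would be satisfiable. So either a coefficient of $W$ of degree at least $J$, or the sum $\sum_iV(i)$, is a nonzero vector. Since $a$ is admissible, this vector has $\fp_h=0$ for every consistent row. Fewer than $\rho$ rows remain, and Halving makes at most $\log\rho$ further mistakes.

The masks therefore have cost $\Delta=\cO(r\theta^\star)=\cO(k^3\log^3k)$. By Lemma~\ref{lem:additive}, the learner makes at least $2^k/3$ mistakes in expectation on a class of dimension $\cO(k^4\log^3k)$. Taking $k=\Theta(d^{1/4}/\log d)$ completes the proof.\qed

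\subsection{Proof of Corollary~\ref{cor:agn-lower}}
Use either construction, fixing $T\ge2^{\sqrt d}\ge K$ before the size of the class tends to infinity. Let $N=\lfloor T/K\rfloor$ and $\gamma=1/(10\sqrt N)$. Present each $x_t$ for $N$ consecutive rounds, with independent labels equal to $y_t$ with probability $1/2+\gamma$. Use fair labels in any remaining rounds.

By Pinsker's inequality, the two possible distributions of the labels in a block are within total variation $\sqrt{8N\gamma^2}<1/3$. By \eqref{eq:ideal}, each prediction in block $t$ differs from $y_t$ with probability at least $1/3$ in the ideal experiment. By Lemma~\ref{lem:hybrid}, this probability is at least $1/4$ in the actual experiment. Each such prediction costs $2\gamma$ more than the target in expectation. The expected regret is thus at least $KN\gamma/2=\Omega(\sqrt{KT})$, and averaging fixes the class and the sequence.\qed

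\end{document}
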